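# Immune networks: metastable multi-tasking at small extensive load without finite connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pattern-diluted associative networks describe how $N$ helper clones instruct $P$ B-clones, each link being present with probability $p$. For extremely diluted patterns, replica theory finds no retrieval at high load $P=\alpha N$, and this has been taken to mean that extensive multi-tasking needs finite connectivity. We prove that metastable states escape this conclusion. We assume that $\alpha$ is below a small universal constant and that $Np/\log N\to\infty$, which includes the standard Hopfield model. First, for almost all of the $2^P$ ways of telling each B-clone to expand or contract, there is a local energy minimum in which all but $o(P)$ clones receive the assigned signal, with a strength of the largest possible order. Second, if $p\to0$ and $0<\phi<\alpha^3$, the same state can be made to recall almost all of $\phi/p$ prescribed patterns, with the Mattis magnetization known from medium load. Third, these states lie behind barriers of order $N$, so at low noise they persist for exponentially long times. These are existence results: we do not claim that the states dominate equilibrium or can be found efficiently.

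## 1. Introduction

An immune system has to sustain many responses at once. Multi-tasking associative networks [1] model this ability by a bipartite spin glass of $N$ helper T-clones and $P$ B-clones. Eliminating the B-clones leaves a Hopfield network whose patterns have blank entries. The basic question is how many B-clones the helpers can keep under control together.

Agliari, Annibale, Barra, Coolen and Tantari [2] studied this question for extreme dilution, where a fraction $p=cN^{-\gamma}$ of the entries is nonzero and $\gamma<1$. They found that up to order $N^\gamma$ patterns can be recalled in parallel. At high load $P=\alpha N$, the case of biological interest, their replica symmetric equations have no retrieval solution for any $\alpha>0$, even at zero noise. They inferred that one must pass to finite connectivity, $\gamma=1$. The relevant literature falls into three groups.

- Replica and cavity calculations give extensive parallel retrieval for $\gamma=1$ [3, 4]. For $\gamma<1$ the dynamics has been analysed at sub-extensive load [5].
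- For the Hopfield model there are results on barriers around single patterns [6], mixtures of finitely many patterns [7, 8], the expected number of stable states [9], and the equilibrium free energy [10, 11]. They do not say whether extensively many overlaps of a stable state can be prescribed.
- The Sherrington–Kirkpatrick (SK) model has gapped states, in which nearly every spin flip has a cost bounded below [12, 13, 14]. Such states trap the dynamics [15].

Here we show that, at small $\alpha$, the glassy landscape contains a deep valley for almost every instruction to the whole repertoire, up to a vanishing fraction of errors. Measured by stable states, the multi-tasking capacity is therefore of order $N$ for every $\gamma\in[0,1)$. To our knowledge this is new even without dilution. It is compatible with the calculation in [2], since a replica symmetric saddle point need not detect rare valleys. It does show that the absence of such a saddle point does not exclude stable recall.

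The proof borrows several tools. We use Hessian descent [16, 17], freezing coordinates on the faces of a box as in [18]. We make a second moment estimate uniform by means of many orthogonal replicas, an idea of Subag [19]. We change the law of the couplings by Lindeberg's method [20], as was done for gapped states in [13]. Two points are particular to our problem. The descent gains just enough to stay inside a prescribed orthant. Also, the argument of [15] from a gap to a barrier fails for sparse patterns, so we must control the whole distribution of the local fields.

Section 2 defines the model and states the results. Sections 3 and 4 solve an auxiliary problem with Gaussian couplings. Section 5 returns to diluted patterns, and Section 6 concludes. Two longer calculations are given in appendices.

## 2. The immune network and its tasks

### 2.1. The model

The helpers have states $\sigma\in\{-1,1\}^N$. The cytokine variables $\xi_i^\mu$ are independent, equal to $\pm1$ with probability $p/2$ each and to $0$ otherwise. Define

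$$
b_\mu(\sigma)=\frac1{\sqrt{Np}}\sum_i\xi_i^\mu\sigma_i,\qquad m_\mu=\frac{b_\mu}{\sqrt{Np}},\qquad h_i=\sum_\mu\xi_i^\mu m_\mu,\qquad H=-\frac12\sum_{\mu=1}^Pb_\mu^2 .
$$

Up to a constant factor, $H$ is the Hamiltonian of [2], where $N=N_T$ and $P=N_B$. The $m_\mu$ are the Mattis magnetizations and the $h_i$ are the local fields. At inverse noise level $\beta$ and given $\sigma$, the size of clone $\mu$ is Gaussian with unit variance and mean $\sqrt\beta\,b_\mu$. We call $b_\mu$ the *signal* to this clone. Throughout we assume

$$
P/N\to\alpha>0,\qquad Np/\log N\to\infty. \tag{1}
$$

"With high probability" (w.h.p.) refers to $N\to\infty$, and $d(\sigma,\sigma')$ is the Hamming distance.

### 2.2. Main results

A *task* is a pair $(s,R)$ chosen independently of $\xi$. The instruction $s\in\{-1,1\}^P$ tells each clone to expand or contract. The set $R$ lists patterns that are also to be recalled with magnetization of order one. We require either $R=\emptyset$, or

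$$
p\to0,\qquad p|R|\to\phi\in(0,\alpha^3).
$$

Let $m_\phi=e^{-\phi}(I_0(\phi)+I_1(\phi))$, where $I_k$ is the modified Bessel function. This is the zero-noise magnetization found at medium load in [2]. It tends to $1$ as $\phi\to0$.

**Theorem 1.** *There is a universal $\alpha_0>0$ with the following property. Assume (1) with $\alpha<\alpha_0$, and let $(s,R)$ be a task. There are $r_0=r_0(\alpha)>0$ and a deterministic sequence $\varepsilon_N\to0$ such that w.h.p. $H$ has a local minimum $\sigma^*$, with respect to single spin flips, satisfying:*

1. *$s_\mu b_\mu(\sigma^*)\ge 1/(400\sqrt\alpha)$ for all but $\varepsilon_NP$ clones;*
2. *$\sum_{\mu\in R}(s_\mu m_\mu(\sigma^*)-m_\phi)^2\le\varepsilon_N|R|$;*
3. *$H(\sigma)\ge H(\sigma^*)+2\alpha\,d(\sigma,\sigma^*)-\varepsilon_NN$ whenever $d(\sigma,\sigma^*)\le r_0N$.*

**Corollary 2.** *Under the same assumptions, for every $\varepsilon>0$ there are $r'>0$ and $\beta_0<\infty$ such that w.h.p. the following holds. Run Glauber dynamics at any $\beta\ge\beta_0$ from any state within distance $r'N$ of $\sigma^*$. With probability at least $1-e^{-N}$, properties 1 and 2 hold throughout the first $e^N$ steps, with $\varepsilon$ in place of $\varepsilon_N$ and $500$ in place of $400$.*

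The map $\xi^\mu\mapsto s_\mu\xi^\mu$ preserves both $H$ and the law of $\xi$. We may therefore take $s=(1,\dots,1)$ in the proofs. By the same symmetry and Markov's inequality, a single network w.h.p. serves a fraction $1-o(1)$ of all $2^P$ instructions.

The orders of magnitude are optimal. Each configuration satisfies property 1 for at most $2^{o(N)}$ instructions, so the theorem fails for $\alpha>1$. Moreover, w.h.p. $\sum_\mu b_\mu^2\le16N$ for every $\sigma$ (Section 5). Hence most signals are $O(\alpha^{-1/2})$, and only $O(1/p)$ magnetizations can be of order one.

### 2.3. An auxiliary Gaussian problem

Let $A$ be an $N\times P$ matrix of independent standard Gaussians, with $P/N\to\alpha$. Write $A_S$ for its rows in $S$, $|\cdot|$ for the Euclidean norm, and $\langle x_i\rangle=N^{-1}\sum_ix_i$.

Fix a deterministic set $T$ of at most $\alpha^3N$ helpers and signs $\zeta\in\{-1,1\}^T$. These will encode the recalled patterns. A *profile* is a vector $\ell\in[0,1]^N$ that equals $1$ on $T$ and whose $j$-th smallest entry is at least $j/N$, for every $j$.

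**Proposition 3.** *If $\alpha$ is below a universal constant, then for every $\epsilon>0$ there exist w.h.p. a configuration $\sigma$ with $\sigma_T=\zeta$, a profile $\ell$, and $u\in\mathbb R^P$ such that*

$$
\frac1{300}\le\sqrt P\,u_\mu\le100\ \ \text{for all }\mu,\qquad \Big|\frac{A^\top\sigma}N-u\Big|\le\epsilon,\qquad \big\langle(22\alpha+\ell_i-\sigma_i(Au)_i)_+\big\rangle\le\epsilon .
$$

The limit $N\to\infty$ is always taken first. "For small $\alpha$" means below a threshold that depends only on constants already fixed. Likewise $O(\cdot)$ may depend on those constants, and $o_\alpha(1)$ denotes a quantity that vanishes as $\alpha\to0$.

## 3. Gaussian couplings: descent inside an orthant

### 3.1. Definitions and uniform estimates

For small $\alpha$, w.h.p. $\|A\|\le2\sqrt N$ and the following two properties hold.

**(G1)** For every set $S$ of $n\ge1$ rows, $\|A_S\|^2\le C(P+n\log(eN/n))$, with a numerical constant $C$.

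**(G2)** Uniformly in $|v|,|e|\le1$, the empirical law of $((Av)_i,(Ae)_i)$ is within quadratic Wasserstein distance $o_\alpha(1)$ of the centred Gaussian law whose covariance is the Gram matrix of $(v,e)$.

Both follow from standard results [22]. For (G1), take a union bound in $\mathbb P(\|A_S\|>\sqrt n+\sqrt P+x)\le e^{-x^2/2}$. For (G2), intersections of two half-spaces have VC dimension $O(P)$, so the joint distribution functions are uniformly within $O(\sqrt\alpha)$ of their expectations. So are the second moments, since the singular values of $A/\sqrt N$ are $1+O(\sqrt\alpha)$. Compactness of the set of Gram matrices then gives (G2).

Let $z$ be standard Gaussian. For $q<1$ put

$$
\Phi(q,y)=\mathbb E\,|y+\sqrt{1-q}\,z|,\qquad\Phi_n=\partial_y^n\Phi,\qquad k(q)=\frac2\pi\arcsin q .
$$

Then $\partial_q\Phi=-\Phi_2/2$ and $\mathbb E\,\Phi_1(q,\sqrt qz)^2=k(q)$. Itô's formula gives

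$$
\mathbb E\,\Phi_{n+1}(q,\sqrt qz)^2=k^{(n)}(q),\qquad \mathbb E\,\Phi_2(q,\sqrt qz)=\sqrt{2/\pi}. \tag{2}
$$

The function $k'$ is log-convex and at least $2/\pi$. Writing $q=\cos\vartheta$, we have

$$
\frac{(1-k)k''}{k'^2}=\vartheta\cot\vartheta\ge q,\qquad \frac{(1-q)k'}{1-k}=\frac{\tan(\vartheta/2)}{\vartheta}\le\frac2\pi,\qquad 1-k\le\sqrt{1-q}. \tag{3}
$$

For $v\in\mathbb R^P$ with $q=|v|^2<1$, let $y=Av$ and evaluate each $\Phi_n$ at $(q,y_i)$. Define

$$
F(v)=\langle\Phi\rangle,\qquad G(v)=\frac{\nabla F(v)}{\sqrt\alpha}=\frac1{\sqrt\alpha}\Big(\frac{A^\top\Phi_1}N-\langle\Phi_2\rangle v\Big).
$$

The numbers $\Phi_1\in(-1,1)$ are soft helper states, and $G$ measures their failure to reproduce the clone sizes $v$. We shall move $v$ towards the unit sphere, keeping its coordinates positive and making $G$ small.

### 3.2. Directions of negative curvature

For a diagonal $N\times N$ matrix $D$, let $\langle D\rangle$ be its mean diagonal entry and put

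$$
\mathcal S(D)=\alpha^{-1/2}\big(A^\top DA/N-\langle D\rangle I\big).
$$

Call $(W,c_1,c_2)$ *allowed* if $W\subset\mathbb R^P$ is a coordinate subspace of dimension $\theta P\ge P/2$, and $c_1,c_2\ge0$ satisfy $c_1^2+c_2^2\le\theta$. Bounds on quadratic forms refer to unit vectors.

**Lemma 4.** *Given $K,\epsilon>0$, there is $\delta>0$ such that for small $\alpha$, w.h.p., the following holds for all allowed $(W,c_1,c_2)$ and all diagonal $D_1,D_2$ with $\|D_j\|\le K\alpha^{-1/4}$ and $\langle D_j^2\rangle\le K$. On some subspace of $W$ of dimension at least $\delta P$,*

$$
\mathcal S(D_2)^2+\mathcal S(D_1)\le(1-c_2)^2\langle D_2^2\rangle-2c_1\varsigma+\epsilon,\qquad \varsigma=\min_{c\in\mathbb R}\langle(D_1-cD_2)^2\rangle^{1/2} .
$$

The proof is in Appendix A. For independent Gaussian matrices and $\theta=1$, the corresponding spectral edge appears in [17].

**Lemma 5.** *Given $q_*<1$ and $\epsilon>0$, there is $\delta>0$ such that for small $\alpha$, w.h.p., the following holds for all allowed $(W,c_1,c_2)$ and all $v$ with $q\le q_*$ and $0<|G(v)|\le1$. On some subspace of $W$ of dimension at least $\delta P$,*

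$$
\tfrac12\nabla^2|G|^2\le(1-c_2)^2k'(q)-2c_1|G|\sqrt{k''(q)}+\epsilon .
$$

*Proof.* Differentiation gives

$$
\nabla^2F=\sqrt\alpha\,\mathcal S(\Phi_2)+vg^\top+gv^\top,\qquad g=\tfrac12\langle\Phi_4\rangle v-A^\top\Phi_3/N. \tag{4}
$$

Put $e=G/|G|$, $x=Ae$ and $r=v\cdot e$. The derivative of $\Phi_2$ in the direction $e$ is $D_i=x_i\Phi_3-r\Phi_4$. Since $G$ is a gradient,

$$
\tfrac12\nabla^2|G|^2=(\nabla G)^2+|G|\,\partial_e\nabla G=\mathcal S(\Phi_2)^2+\mathcal S(|G|D)+(\text{rank}\le8).
$$

Let $n$ be the number of indices with $|x_i|>\alpha^{-1/4}$. By (G1), $n\alpha^{-1/2}\le C(P+n\log(eN/n))$ if $n\geq 1$, so $n/P=o_\alpha(1)$. Replace these $x_i$ by zero. This changes $\mathcal S(|G|D)$ by a matrix of rank at most $n$, plus a multiple of the identity of size $O(\sqrt{n/P})$.

By (G2), the empirical second moments of $(D,\Phi_2)$ after this truncation are within $o_\alpha(1)$ of their Gaussian values. Integration by parts and (2) give

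$$
\mathbb E\,\Phi_2^2=k',\qquad\mathbb E\,D\Phi_2=rk'',\qquad\mathbb E\,D^2=k''+r^2k''' .
$$

By log-convexity of $k'$,

$$
\min_c\mathbb E(D-c\Phi_2)^2=k''+r^2(k'''-k''^2/k')\ge k''.
$$

Apply Lemma 4, and intersect its subspace with the kernels of the low-rank terms. ∎

### 3.3. Approaching the sphere

**Proposition 6.** *For each $\kappa\in(0,0.4]$ there is $t\in(0,10^{-6}\kappa^2)$ such that for small $\alpha$, w.h.p., some $v$ satisfies*

$$
|v|^2=1-t,\qquad \tfrac3{400}\le\sqrt P\,v_\mu\le101\ \ \text{for all }\mu,\qquad A_Tv=3\zeta,\qquad|G(v)|\le\kappa t^{1/4}.
$$

*Proof. The starting point.* Let $v^0=\sqrt{0.7/P}\,(1,\dots,1)$. Given $Av^0$, the part of $G(v^0)$ orthogonal to $v^0$ is Gaussian, and its squared norm tends to $k(0.7)<1/2$. The parallel part is proportional to $\langle y_i\Phi_1-q\Phi_2\rangle$, which tends to zero.

By (G2) applied to $A_T^\top$, we have $\|A_T^\top x\|_1\ge P|x|/2$ for all $x\in\mathbb R^T$. By duality, $A_T[-1,1]^P$ contains the ball of radius $P/2$. Since $|3\zeta-A_Tv^0|\le4\sqrt{\alpha^3N}$ w.h.p., there is $v^1$ with

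$$
A_Tv^1=3\zeta,\qquad\sqrt P\,\|v^1-v^0\|_\infty\le9\alpha .
$$

By (4), $|G(v^1)-G(v^0)|=O(\sqrt\alpha)$. Thus $|G(v^1)|^2<1-k(|v^1|^2)$ for small $\alpha$.

*A continuation argument.* Consider the vectors in a closed box that obey at most $|T|+1$ given affine equations, together with

$$
|v|^2\le q_*,\qquad|G(v)|^2\le\Psi(|v|^2).
$$

Here $q_*<1$, and $\Psi$ is smooth with $0<\Psi\le1$. Suppose this compact set is nonempty, and let $v$ maximize $q=|v|^2$ on it. Let $W$ be spanned by the $\theta P$ coordinates at which $v$ is strictly inside the box. We claim that $q=q_*$, provided some allowed $(W,c_1,c_2)$ satisfies

$$
(1-c_2)^2k'-2c_1\sqrt{\Psi k''}\le\Psi'-2\epsilon \tag{5}
$$

at $q$, with $\epsilon>0$ fixed before $\alpha$.

Suppose that $q<q_*$ and $|G|^2=\Psi(q)$. For small $\alpha$ we have $|T|+3<\delta P$. The subspace of Lemma 5 therefore contains a unit vector $w$ that preserves the affine equations and is orthogonal to $v$ and to $\nabla|G|^2$. For small $\eta>0$, the point $v+\eta w$ lies in the box, has squared norm $q+\eta^2$, and satisfies

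$$
|G(v+\eta w)|^2-\Psi(q+\eta^2)\le-\epsilon\eta^2+o(\eta^2)<0 .
$$

This contradicts maximality. If $|G|^2<\Psi(q)$, any unit $w\in W$ that is orthogonal to $v$ and preserves the equations gives the same contradiction.

*First stage.* Take $q_*=q_1:=1-10^{-6}\kappa^2$ and $\Psi=1-k$. Use the box $0.01\le\sqrt Pv_\mu\le100$ and the equations $A_Tv=3\zeta$ and $\sum v_\mu=\sum v^1_\mu$. The resulting set contains $v^1$.

The mean of the numbers $\sqrt Pv_\mu$ is at least $0.836$. Coordinates on the lower face contribute at most $0.01$ to this mean. So do those on the upper face, because $q\le1$. The others contribute at most $\sqrt{\theta q}$, by Cauchy–Schwarz. Hence $\theta q\ge0.66$.

Choose $c_2=1/2$ and $c_1^2=\theta-1/4$. By (3), the left side of (5) is at most

$$
\big(\tfrac14-2\sqrt{\theta q-q/4}\,\big)k'\le\big(\tfrac14-2\sqrt{0.41}\,\big)k'\le-1.03\,k' .
$$

Since $\Psi'=-k'$, condition (5) holds. We obtain a point $v^2$ of the set with $|v^2|^2=q_1$.

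*Second stage.* For $q\ge q_1$ let

$$
\omega(q)=\Big(\frac{1-k(q)}{1-k(q_1)}\Big)^{1/10},\qquad\Psi=\omega^2(1-k),\qquad\Psi'=-1.2\,\omega^2k' .
$$

Define $t$ by $\omega(1-t)=\kappa$, and take $q_*=1-t$. Use the box $\sqrt P\,\|v-v^2\|_\infty\le1/400$ and the equations $A_Tv=3\zeta$ and $(v-v^2)\cdot v^2=0$. The resulting set contains $v^2$. On it $|v-v^2|^2=q-q_1\le10^{-6}\kappa^2$, so $\theta\ge1-0.16\kappa^2$.

As $\kappa\le\omega\le1$, the choice $c_1=0.8\,\omega$ and $c_2=\sqrt{1-0.8\,\omega^2}$ is allowed. It gives $(1-c_2)^2\le0.31\,\omega^2$. By (3), the left side of (5) is at most $(0.31-1.59)\omega^2k'$, so (5) holds again. The maximizer has $|v|^2=1-t$ and, by (3), $|G|^2\le\kappa^2\sqrt t$. ∎

## 4. Gaussian couplings: from soft to binary helpers

We now complete $v$ to $v+\sqrt t\,w$, with $|w|=1$. We do this by prescribing the law of each new field $(Aw)_i$, through a density $f_i$ with respect to the standard Gaussian measure.

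### 4.1. Regular triples

In this section $\mathbb E$ averages over a standard Gaussian $z$. We write $\mathbb E_\rho[f]=\mathbb E f(z)f(z')$ for a standard Gaussian pair of correlation $\rho$.

Fix $t,\rho_0\in(0,1)$ and $C_*\ge1$. Consider a triple $(y,a,\lambda)$ with $y\in\mathbb R^N$, $|y|\le2\sqrt N$, $a\in[-1,1]^N$ and $\lambda\in[3/4,4/5]$. Put

$$
\sigma_i(z)=\operatorname{sgn}(y_i+\sqrt t\,z),\qquad\tau_i(z)=\sigma_i(z)-a_i,\qquad V=\langle1-a_i^2\rangle .
$$

The triple is *regular* if there are functions $0\le f_i\le2$ with the following properties.

**(R1)** $\mathbb Ef_i=1$, $\ \mathbb Ezf_i=0$, $\ \mathbb Ef_i\sigma_i=a_i$, and $\langle\mathbb Ezf_i\sigma_i\rangle=\lambda\sqrt t$.

**(R2)** $\langle\mathbb Ef_i\mathbf 1\{\lambda|y_i+\sqrt tz|\le22\alpha+x\}\rangle\le x$ for $x\in[0,1]$. For $i\in T$, $\zeta_i(y_i+\sqrt tz)\ge2$ wherever $f_i(z)>0$.

**(R3)** $\langle\operatorname{dist}(a_i,\{0,\pm1\})^2\rangle\ge1/C_*$ and $\sum_i\mathbb E(f_i-1)^2\le C_*P$.

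**(R4)** For $|\rho|\le\rho_0$,

$$
\prod_i\mathbb E_\rho[f_i]\le e^{P\rho^2/100},\qquad 1-\bar Q^2\ge(1-\rho^2)\Big(1+\frac{\rho^2}4\Big),\qquad\text{where }\ \bar Q=\frac1V\Big\langle\frac{\mathbb E_\rho[f_i\tau_i]}{\mathbb E_\rho[f_i]}\Big\rangle .
$$

This definition does not involve $A$. A *completion* $(w,\sigma,\ell)$ consists of a unit vector with $\sqrt P\|w\|_\infty\le5.1$, a configuration with $\sigma_T=\zeta$, and a profile. Its cost $\mathcal C\ge0$ is defined by

$$
\mathcal C^2=\Big|\frac{A^\top(\sigma-a)}N-\lambda\sqrt t\,w\Big|^2+\Big\langle\big(22\alpha+\ell_i-\lambda\sigma_i(y_i+\sqrt t(Aw)_i)\big)_+^2\Big\rangle .
$$

**Lemma 7.** *Given $t$ and $C_*$, there is $\rho_0<1$ such that for small $\alpha$ and every $\epsilon>0$, w.h.p. every regular triple has a completion of cost at most $\epsilon$.*

The proof is in Appendix B. Since the lemma covers all regular triples at once, it applies to a triple built from $A$.

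### 4.2. Construction of the densities

**Lemma 8.** *Let $\kappa$ be a sufficiently small numerical constant, and take $t$ and $v$ from Proposition 6. There is $C_*$ such that, for every $\rho_0\in(0,1)$ and small $\alpha$, w.h.p. some regular triple satisfies $y=Av$ and $A^\top a/N=\lambda v$.*

*Proof. Opening a gap.* For $i\notin T$ let $J_i=\{z:|y_i+\sqrt tz|<30\alpha\}$, an interval of length $O(\alpha)$. Set

$$
f_i^0=(1+c_i+c_i'\operatorname{sgn}z)\,\mathbf 1\{z\notin J_i\}.
$$

The equations $\mathbb Ef_i^0=1$ and $\mathbb Ezf_i^0=0$ are linear in $(c_i,c_i')$, with matrix $\operatorname{diag}(1,\sqrt{2/\pi})+O(\alpha)$. Their solution is $O(\alpha)$. For $i\in T$, where $y_i=3\zeta_i$, let $f_i^0$ be the normalized indicator of $[-1,1]$.

Define $a^0$ and $\lambda^0$ from the $f_i^0$ as in (R1). Since $\mathbb E\sigma_i=\Phi_1$ and $\mathbb Ez\sigma_i=\sqrt t\,\Phi_2$, we have $|a^0-\Phi_1|=O(\alpha\sqrt N)$ and $\lambda^0=\langle\Phi_2\rangle+O(\alpha)$. Put

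$$
\Delta=\kappa\sqrt\alpha\,t^{-1/4},\qquad r=A^\top a^0/N-\lambda^0v .
$$

Then $|r|\le\sqrt\alpha\,|G(v)|+O(\alpha)\le2\sqrt t\,\Delta$.

*Cancelling the residual.* Let $I=\{i:|y_i|\le\sqrt t\}$, which is disjoint from $T$. By (G2),

$$
0.7\sqrt t\le\frac{|I|}N\le\sqrt t,\qquad\frac1N\sum_{i\in I}|(Ae)_i|\ge0.6\sqrt t\quad\text{for all unit }e\perp v .
$$

By duality there is a vector $a'$, supported on $I$ and with $\|a'\|_\infty\le4\Delta$, such that $r+A^\top a'/N=\lambda'v$ for some $\lambda'$. Taking the scalar product with $v$ and using $|y\cdot a'|/N\le4t\Delta$ gives $|\lambda'|\le3\sqrt t\,\Delta$.

Set $a=a^0+a'$ and $\lambda=\lambda^0+\lambda'$. Then $A^\top a/N=\lambda v$, and $\lambda=\sqrt{2/\pi}+o_\alpha(1)$ lies in $[3/4,4/5]$.

For $i\in I$, define a function $g_i$ to be $-\Delta$ on $(-2,2)\setminus J_i$, and zero on $J_i$ and for $|z|>3$. On $2\le|z|\le3$ we have $\sigma_i(z)=\operatorname{sgn}z$, and the functions $1,z,\operatorname{sgn}z,|z|$ are linearly independent. There we let $g_i$ be the linear combination of these four functions for which

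$$
\mathbb Eg_i=\mathbb Ezg_i=0,\qquad\mathbb Eg_i\sigma_i=a'_i,\qquad\mathbb Ezg_i\sigma_i=\lambda'\sqrt t\,N/|I| .
$$

Then $\|g_i\|_\infty\le C_0\Delta$, where $C_0$ is a numerical constant independent of $\kappa$ and $t$. Put $g_i=0$ for $i\notin I$, and $f_i=f_i^0+g_i$.

For small $\alpha$ we have $0\le f_i\le2$, and (R1) holds by construction. Off $T$, $\mathbb E(f_i-1)^2=O(\alpha)$ and $a_i=\Phi_1+o_\alpha(1)$. With (G2), this gives (R3) for a constant $C_*$ depending only on $t$.

*The distribution of the fields.* Let $\mathsf n$ be the standard Gaussian density. Before tilting by $f_i$, the density of $|y_i+\sqrt tz|$ averaged over $i$ is

$$
\varrho_0(x)=t^{-1/2}\Big\langle\mathsf n\Big(\frac{x-y_i}{\sqrt t}\Big)+\mathsf n\Big(\frac{x+y_i}{\sqrt t}\Big)\Big\rangle,\qquad\varrho_0(0)=\langle\Phi_2\rangle .
$$

This function is even. By (G2) it is within $o_\alpha(1)$ of $2\mathsf n$ in $C^2[0,2]$. Hence $\varrho_0\le\langle\Phi_2\rangle$ on $[0,\sqrt t]$, and $\varrho_0\le\langle\Phi_2\rangle-c$ on $[\sqrt t,2]$ for some $c=c(t)>0$.

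Let $\varrho$ be the averaged density after tilting. The sites of $T$ do not contribute to it on $[0,2]$. On $[\sqrt t,2]$ we have $\varrho\le\varrho_0+O(\sqrt\alpha)\le\lambda$.

For $x<\sqrt t$ and $i\in I$, the two relevant values of $z$ lie in $(-2,2)$, where $f_i\le1-\Delta+O(\alpha)$. The sites of $I$ contribute at least $1.4\,\mathsf n(2)>0.07$ to $\varrho_0(x)$. Therefore

$$
\varrho(x)\le\langle\Phi_2\rangle-0.07\Delta+O(\alpha)\le\lambda,
$$

because $|\lambda'|\le0.003\Delta$ and $\Delta$ is of order $\sqrt\alpha$. Finally, $\varrho=0$ on $[0,30\alpha)$ and $30\lambda>22$. This proves (R2).

*Correlations.* We expand in orthonormal Hermite polynomials. Gaussian hypercontractivity [23] states that $\sum_n\hat u_n^2\rho_0^n\le\|u\|_{1+\rho_0}^2$. Both $g_i$ and $f_i^0-1$ are orthogonal to $1$ and $z$, so for $|\rho|\le\rho_0$,

$$
\mathbb E_\rho[f_i]-1\le2\rho^2\|g_i\|_2^2+2(\rho/\rho_0)^2\|f_i^0-1\|_{1+\rho_0}^2 .
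$$

The last squared norm is $O(\alpha^{2/(1+\rho_0)})$ off $T$ and $O(1)$ on $T$. The sum over $i$ is thus at most $(2C_0^2\kappa^2+o_\alpha(1))P\rho^2$. Choosing $\kappa$ so that $2C_0^2\kappa^2\le1/200$ gives the first part of (R4).

The function $f_i\tau_i$ has mean zero, and it vanishes for $i\in T$. If $\pi_i$ is its first Hermite coefficient, then

$$
|\mathbb E_\rho[f_i\tau_i]|\le\pi_i^2|\rho|+(\|f_i\tau_i\|_2^2-\pi_i^2)\rho^2 .
$$

Up to errors $o_\alpha(1)$ we have $\mathbb E_\rho[f_i]=1$ off $T$, and, by (2) and (G2),

$$
\langle\pi_i^2\rangle=tk'(1-t),\qquad\langle\|f_i\tau_i\|_2^2\rangle=V=1-k(1-t).
$$

Since $2/\pi<2/3$, (3) gives $|\bar Q|\le(1+o_\alpha(1))|\rho|(2+|\rho|)/3$. The second part of (R4) follows for small $\alpha$, because $1-(2+|\rho|)^2/9\ge(1-\rho^2)/3$ and $|\rho|\le\rho_0<1$. ∎

### 4.3. Proof of Proposition 3

Fix $\kappa$, $t$ and $C_*$ by Lemma 8, and then $\rho_0$ by Lemma 7. All four are universal, and so is the resulting threshold on $\alpha$.

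Take a completion of cost at most $\epsilon$ of the triple in Lemma 8, and put $u=\lambda(v+\sqrt t\,w)$. Since $5.1\sqrt t\le1/400$, the coordinates of $u$ lie in the required range. The two error bounds follow from $A^\top a/N=\lambda v$ and the definition of the cost. ∎

## 5. High storage regime with diluted patterns: stable retrieval

Let $X_{i\mu}=\xi_i^\mu/\sqrt p$. Its entries are independent and symmetric, with unit variance and modulus at most $p^{-1/2}$. For such a matrix with $P\le N$, [24] gives $\mathbb P(\|X\|>3\sqrt N+x)\le2Ne^{-cpx^2}$. By (1), $\|X\|\le4\sqrt N$ w.h.p. For any $\sigma,\sigma'$ at distance $d$ we then have

$$
|b(\sigma)|^2\le16N,\qquad|b(\sigma)-b(\sigma')|^2\le64d,\qquad|H(\sigma)-H(\sigma')|\le32\sqrt{Nd}. \tag{6}
$$

Write $\partial\mu=\{i:\xi_i^\mu\ne0\}$.

### 5.1. Transfer from Gaussian couplings

**Proposition 9.** *Under the assumptions of Theorem 1, with $s=(1,\dots,1)$, there exist w.h.p. $\sigma$ and $\ell\in[0,1]^N$ such that:*

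*(a) $m_\mu(\sigma)=m_\phi+o(1)$ uniformly over $\mu\in R$, and $(b_\mu(\sigma))_{\mu\notin R}$ is within distance $o(\sqrt N)$ of a vector with entries at least $\sqrt{N/P}/300$;*

*(b) $\sum_i(22\alpha+\ell_i-\sigma_ih_i(\sigma))_+=o(N)$;*

*(c) uniformly over all clones $\mu$ and all sets $S$ of helpers,*

$$
\frac1{Np}\Big(\sum_{i\in S}\xi_i^\mu\sigma_i\Big)^2\le\sum_{i\in S\cap\partial\mu}(\ell_i+o(1)).
$$

*Proof. The recalled patterns.* Let $T=\bigcup_{\mu\in R}\partial\mu$ and $\zeta_i=\operatorname{sgn}\sum_{\mu\in R}\xi_i^\mu$, with ties resolved as $+1$. Since $\phi<\alpha^3$, w.h.p. $|T|\le\alpha^3N$.

If $\sigma_T=\zeta$ and $\mu\in R$, then $m_\mu=(Np)^{-1}\sum_i\xi_i^\mu\zeta_i$. By symmetry, its mean is the probability that $\sum_{\nu\in R\setminus\{\mu\}}\xi_1^\nu\in\{0,1\}$. This sum converges in law to the difference of two independent Poisson variables of mean $\phi/2$, so the mean tends to $m_\phi$.

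By Bernstein's inequality and (1), w.h.p. $m_\mu=m_\phi+o(1)$ and $|\partial\mu|=(1+o(1))Np$ for all $\mu\in R$. Profiles equal $1$ on $T$, so (c) holds for these $\mu$. Their contribution to $\sigma_ih_i$ is

$$
m_\phi\Big|\sum_{\mu\in R}\xi_i^\mu\Big|+o(1)\sum_{\mu\in R}|\xi_i^\mu|,
$$

whose negative parts sum to $o(N)$.

We now condition on the patterns in $R$. For the rest of this proof $X$ contains only the other $P'=P-|R|$ columns. Note that $P'/N\to\alpha$.

*Lindeberg's method.* Fix $\epsilon>0$. Consider the points $(\sigma,\hat b,\ell)$ with $\sigma_T=\zeta$, $\ell$ a profile, and $\sqrt{P'/N}\,\hat b_\mu\in[1/300,100]$. Choose among them an $\epsilon$-net $\Omega$ in the supremum norm, with $\log|\Omega|=O(N)$. Define

$$
U=\sum_i\chi\Big(22\alpha+\ell_i-\frac{\sigma_i(X\hat b)_i}{\sqrt N}\Big)+\sum_\mu\chi_K(e_\mu),\qquad e_\mu=\frac{(X^\top\sigma)_\mu}{\sqrt N}-\hat b_\mu .
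$$

Here $x_+\le\chi(x)\le x_++\epsilon$. The function $\chi_K$ is bounded and satisfies $0\le\chi_K(x)\le x^2$, with equality on the right for $|x|\le K$. Both have bounded derivatives of orders one to three.

Let $\langle\cdot\rangle_U$ be the average on $\Omega$ with weights $e^{-BU}$. We choose the constant $B$, independently of $K$, so that $\log|\Omega|\le B\epsilon N$. Then

$$
\langle U\rangle_U\le\mathcal F:=-\frac1B\log\Big(\frac1{|\Omega|}\sum_\Omega e^{-BU}\Big)\le\min_\Omega U+\epsilon N .
$$

For Gaussian entries, Proposition 3 with $\hat b=\sqrt Nu$ gives $\mathbb E\mathcal F\le C\epsilon N$ for large $N$, with a numerical constant $C$. The exceptional event contributes $o(N)$, since $\mathbb EU^2=O(N^2)$ at any fixed point of $\Omega$.

Each matrix entry occurs in two terms of $U$, with a coefficient $O(N^{-1/2})$. The third derivative of $\mathcal F$ in that entry is therefore $O(N^{-3/2})$. Replacing the entries one at a time changes $\mathbb E\mathcal F$ by $O(N^2N^{-3/2}p^{-1/2})=o(N)$. Thus, for diluted patterns,

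$$
\mathbb E\langle U\rangle_U\le C\epsilon N+o(N). \tag{7}
$$

*Removing one clone.* Let $U^\mu$ be $U$ with column $\mu$ deleted, and let $\langle\cdot\rangle_\mu$ be the corresponding average. Write $U-U^\mu=\Sigma+\chi_K(e_\mu)$.

Fix a point of $\Omega$ and the other columns. Then $\Sigma$ is a sum of $N$ independent bounded terms, each with mean and second moment $O(1/N)$. Hence each exponential moment of $|\Sigma|$ is bounded uniformly in $N$ and $K$. The same holds for $|e_\mu|$. For any $Y\ge0$, Jensen's inequality gives

$$
\langle Y\rangle_U\le\langle Ye^{-B\Sigma}\rangle_\mu\,\exp\big(B\langle\Sigma+\chi_K(e_\mu)\rangle_\mu\big). \tag{8}
$$

First take $Y=e^{|e_\mu|}$ and use $\chi_K(x)\le x^2$. We find that $\log\langle e^{|e_\mu|}\rangle_U$ has a fourth moment bounded uniformly in $N$ and $K$. Since $(3+\log x)^4$ is concave for $x\ge1$, $\mathbb E\langle e_\mu^4\rangle_U$ is bounded in the same way. For $K$ large, (7) therefore remains true, with a larger $C$, if $\chi_K(e_\mu)$ is replaced by $e_\mu^2$ inside the average.

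Next call clone $\mu$ *balanced* if, for each choice of sign and every $x\in[0,1]$,

$$
\#\{i:\ \xi_i^\mu\sigma_i=\pm1,\ \ell_i\le x\}\le(x+\epsilon)Np/2 .
$$

A profile has at most $xN$ entries not exceeding $x$. By Bernstein's inequality on a grid of values of $x$, balance fails at a fixed point of $\Omega$ with probability $O(e^{-cNp})$, where $c=c(\epsilon)>0$. Take $Y$ in (8) to be the indicator of failure. Since $\chi_K$ is bounded, Hölder's inequality gives $\mathbb E\langle Y\rangle_U=O(e^{-cNp/2})=o(1/N)$.

*Conclusion.* Sample a point from $\langle\cdot\rangle_U$, apply Markov's inequality, and let $\epsilon\to0$ slowly with $N$. Then w.h.p. every clone is balanced, $\sum_\mu e_\mu^2=o(N)$, and the first sum in $U$ is $o(N)$. This gives (a). Together with $\|X\|\le4\sqrt N$, it gives (b).

For (c), split $S\cap\partial\mu$ according to the sign of $\xi_i^\mu\sigma_i$. Let $S'$ be the larger part, of size $n'\le(1+\epsilon)Np/2$. Then $|\sum_{i\in S}\xi_i^\mu\sigma_i|\le n'$, while

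$$
\sum_{i\in S'}\ell_i\ge\int_0^1\Big(n'-\frac{(x+\epsilon)Np}2\Big)_+dx\ge\frac{n'^2}{Np}-\epsilon n'. \qquad∎
$$

### 5.2. Energy barriers

Let $\sigma^S$ be obtained by flipping the spins in $S$, and put $Y_\mu=\sum_{i\in S}\xi_i^\mu\sigma_i$. Then

$$
H(\sigma^S)-H(\sigma)=2\sum_{i\in S}\sigma_ih_i-\frac2{Np}\sum_\mu Y_\mu^2 . \tag{9}
$$

For sparse patterns the last term can be of order $|S|$ even when $|S|\ll N$, so a small gap in the fields cannot control it. We separate light and heavy terms, in the spirit of [21]. Fix $r>0$ and put $n=\lfloor rN\rfloor$. Call $\mu$ *heavy* if $|Y_\mu|>r^{1/5}Np$, and *light* otherwise. Let $k_i$ be the number of heavy clones linked to helper $i$.

**Lemma 10.** *For each fixed $r>0$ that is small enough in terms of $\alpha$, w.h.p. all $\sigma$ and all $S$ with $|S|=n$ satisfy*

$$
\frac1{Np}\sum_{\mu\ \mathrm{light}}Y_\mu^2\le19\alpha n,\qquad\sum_i(k_i-1)_+\le\alpha n .
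$$

*Proof.* For fixed $S$ and $\sigma_S$ the $Y_\mu$ are independent, and Bernstein's inequality gives

$$
\mathbb P(|Y_\mu|>x)\le2e^{-x^2/(4np)}+2e^{-3x/4}.
$$

Let $\eta=1/(4r^{1/5}Np)$, so that $\eta\le1/(8np)$ for small $r$. In the light range $\eta x^2\le x/4$. Hence, for large $N$,

$$
\mathbb E\,e^{\eta Y_\mu^2\mathbf 1\{\mu\text{ light}\}}\le1+\int_0^\infty4\eta x\big(e^{-x^2/(8np)}+e^{-x/2}\big)dx\le1+17\eta np .
$$

So $\sum_{\rm light}Y_\mu^2$ exceeds $18npP$ with probability at most $\exp(-nP/(4r^{1/5}N))$. There are at most $(2eN/n)^n$ choices of $(S,\sigma_S)$. A union bound proves the first claim once $\alpha r^{-1/5}>5\log(2e/r)$.

Since $\sum_\mu Y_\mu^2\le16Npn$, at most $16r^{3/5}/p$ clones are heavy. By (1), there are $e^{o(N)}$ sets of clones of at most this size. For any fixed such set, the numbers $k_i$ of links into it are independent binomial variables with mean at most $16r^{3/5}$. Thus $\mathbb Ee^{(k_i-1)_+}\le1+Cr^{6/5}$, and

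$$
\mathbb P\Big(\sum_i(k_i-1)_+>\alpha n\Big)\le e^{-\alpha n+Cr^{6/5}N}\le e^{-\alpha n/2}
$$

for small $r$. A second union bound completes the proof. ∎

### 5.3. Retrieval at zero noise: proof of Theorem 1

Take $\sigma$ from Proposition 9, and let $|S|=n$. By part (c) and Lemma 10,

$$
\frac1{Np}\sum_{\mu\ \mathrm{heavy}}Y_\mu^2\le\sum_{i\in S}k_i(\ell_i+o(1))\le\sum_{i\in S}\ell_i+\alpha n+o(N).
$$

By part (b),

$$
\sum_{i\in S}\sigma_ih_i\ge22\alpha n+\sum_{i\in S}\ell_i-o(N).
$$

The profile cancels in (9). After subtracting the light terms we obtain $H(\sigma^S)-H(\sigma)\ge2\alpha n-o(N)$.

This holds for each fixed $r\le2r_0$, with a suitable $r_0(\alpha)$. Refine a grid of values of $r$ slowly with $N$, and interpolate by (6). We conclude that w.h.p.

$$
H(\sigma')\ge H(\sigma)+2\alpha\,d(\sigma',\sigma)-o(N)\qquad\text{whenever }d(\sigma',\sigma)\le2r_0N. \tag{10}
$$

Let $\sigma^*$ minimize $H$ over this ball. By (10), $d(\sigma^*,\sigma)=o(N)$. Hence $\sigma^*$ is a local minimum and has property 3. By (6), $|b(\sigma^*)-b(\sigma)|^2=o(N)$. Properties 1 and 2 now follow from Proposition 9(a), because $Np|R|$ is of order $N$ when $R\ne\emptyset$. ∎

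### 5.4. Nonzero noise: proof of Corollary 2

By (6), we can choose $r\le r_0$ so small that the weakened properties 1 and 2 hold on the whole ball of radius $rN$ about $\sigma^*$. Choose $r'<r$ with $32\sqrt{r'}\le\alpha r/2$.

If $d(\sigma,\sigma^*)\le r'N$ and $d(\sigma',\sigma^*)=\lfloor rN\rfloor$, then (6) and property 3 give $H(\sigma')-H(\sigma)\ge\alpha rN$. By reversibility, the chain started at $\sigma$ is at $\sigma'$ after any given number of steps with probability at most $e^{-\beta\alpha rN}$. To leave the ball, it must visit one of at most $2^N$ such states. For $\beta\ge3/(\alpha r)$, it does so within $e^N$ steps with probability at most $e^N2^Ne^{-3N}\le e^{-N}$. ∎

## 6. Conclusions

At small extensive load, finite connectivity is not needed for the helpers to hold a prescribed instruction to almost the whole B-repertoire. Whenever $Np\gg\log N$, almost every instruction is carried by a valley of depth proportional to $N$. For $p\to0$, the same valley can also hold the medium-load recall state of [2] on $\phi/p$ chosen patterns, provided $0<\phi<\alpha^3$.

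The construction prescribes the signs of the signals and leaves their amplitudes free. These amplitudes supply enough degrees of freedom to cancel the cross-talk and to stabilize the recalled patterns. The non-condensed clones, which act as Gaussian noise in the replica symmetric theory, here hold the state in place.

Several questions remain. Our $\alpha_0$ is very small and not explicit, and we have not determined the true threshold. We allow $o(P)$ misdirected clones and a vanishing fraction of failed instructions, and we do not treat loads $P=o(N)$. Finally, we do not know whether a natural antigen stimulus leads the network into these valleys. Gapped states of the SK model are hard to find for broad classes of algorithms [25]. If the same is true here, the advantage of finite connectivity lies in making multi-tasking states easy to reach.

## Appendix A. The spectral estimate

We prove Lemma 4. Let $\Pi$ be the projection onto $W$.

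### A.1. Reduction to free semicircular variables

Fix $\alpha$, and first take deterministic $D_1,D_2,\Pi$. Partition the rows into boundedly many blocks on which both diagonals are nearly constant. Up to an arbitrarily small error in norm, the matrices $A^\top D_jA/N$ are then linear combinations of independent Wishart matrices.

Independent Wishart matrices and a deterministic projection are asymptotically free. A block containing a fraction $f$ of the rows has limiting free cumulants $f\alpha^{n-1}$ [26, 27]. Consequently the pair $\mathcal S(D_1),\mathcal S(D_2)$ is asymptotically centred and free from $\Pi$, with joint free cumulants

$$
\alpha^{n/2-1}\langle D_{j_1}\cdots D_{j_n}\rangle,\qquad n\ge2 .
$$

The convergence of each mixed moment holds w.h.p. uniformly over all $D_1,D_2,\Pi$ in the lemma. Indeed, on $\{\|A\|\le2\sqrt N\}$ a normalized mixed moment is $O(1/N)$-Lipschitz in the Frobenius norm of $A$, at fixed $\alpha$. Gaussian concentration, applied to a Lipschitz extension, bounds the probability of a fixed deviation by $e^{-cN^2}$. There are $2^P$ projections, and the diagonals have a net of size $e^{O(N)}$ in the supremum norm.

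For $n\ge3$ the cumulants have modulus at most $K(K\alpha^{1/4})^{n-2}$. Up to $o_\alpha(1)$, the moments of our quadratic form on $W$ are therefore those of the operator

$$
M=\pi\,(bx_2^2+b'x_2+\varsigma x_1)\,\pi
$$

on the range of $\pi$. Here $x_1,x_2$ are standard semicircular, $\pi$ is a projection of trace $\theta$, and the three are free. The coefficients satisfy $b=\langle D_2^2\rangle$ and $b'^2+\varsigma^2=\langle D_1^2\rangle$.

It suffices to show that the support of the law of $M$ contains a point at or below $(1-c_2)^2b-2c_1\varsigma$. The parameters range over a compact set, and moment convergence to a compactly supported law implies weak convergence. The portmanteau theorem and a subsequence argument then give a uniform $\delta>0$.

### A.2. A test vector

Increasing $c_1$ if necessary, assume $c_1^2+c_2^2=\theta$. In the free product of the full Fock space with the two-dimensional space of $\pi$, we have $x_j=L_j+L_j^*$, where

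$$
L_i^*L_j=\delta_{ij},\qquad L_i^*\pi L_j=\theta\delta_{ij},\qquad L_j^*\psi_0=L_j^*\pi\psi_0=0,
$$

and $\psi_0$ is the vacuum. The vacuum trace is faithful on the algebra generated by $x_1,x_2,\pi$. So the support of the law of $M$ equals its spectrum.

The operator $\mathcal U=-\theta^{-1}\pi(c_1L_1+c_2L_2^2)$ satisfies

$$
\mathcal U^*\mathcal U=1,\qquad\mathcal U^*\psi_0=0,\qquad L_1^*\mathcal U=-c_1,\qquad L_2^*\mathcal U=-c_2L_2 .
$$

The vectors $\mathcal U^j\psi_0$, $j\ge1$, are thus orthonormal and lie in the range of $\pi$. For $\psi=n^{-1/2}\sum_{j=1}^n\mathcal U^j\psi_0$ we obtain, as $n\to\infty$,

$$
L_1^*\psi=-c_1\psi+o(1),\qquad x_2\psi=(1-c_2)L_2\psi+o(1).
$$

Also $(\psi,x_2\psi)=0$, since every word in $\psi$ contains $L_2$ an even number of times. Hence $(\psi,M\psi)\to(1-c_2)^2b-2c_1\varsigma$. ∎

## Appendix B. The second moment calculation

We prove Lemma 7. Fix a deterministic regular triple and $\epsilon\in(0,1/2)$. Constants $C,c$ depend only on $t$ and $C_*$. Terms $o(\cdot)$ refer to $N\to\infty$ and are uniform in the triple. By (R3), $1/C_*\le V\le1$.

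### B.1. A weighted count of completions

Let $\nu$ be the law of $g/|g|$, where $g\in\mathbb R^P$ is standard Gaussian conditioned on $\|g\|_\infty\le5$ and $|g|^2\ge0.99P$. Under $\nu$ we have $\sqrt P\|w\|_\infty\le5.1$. For large $P$, the overlap $\rho=w\cdot w'$ of two samples satisfies

$$
\nu^{\otimes2}(|\rho|\ge x)\le4(1-x^2)^{(P-1)/2}e^{Px^2/100},\qquad0\le x\le1. \tag{B.1}
$$

For $x\ge0.1$, this holds because $\nu$ has density at most $e^{P/10^4}$ with respect to the uniform measure, whose tail is at most $(1-x^2)^{(P-1)/2}$. For $x\le0.1$, use that a symmetrically truncated standard Gaussian is sub-Gaussian with variance proxy one. This gives the smaller bound $4e^{-0.495Px^2}$.

For a unit vector $w$, put $z=Aw$, $\sigma_i=\sigma_i(z_i)$ and $\tau=\sigma-a$. Define $\Gamma\perp w$ by

$$
A^\top\tau=(z\cdot\tau)\,w+|\tau|\,\Gamma .
$$

Given $z$, the vector $\Gamma$ is standard Gaussian in $w^\perp$. Hence the weight

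$$
\mathcal W(w)=\epsilon^{-(P-1)}e^{-(\epsilon^{-2}-1)|\Gamma|^2/2}\prod_if_i(z_i)
$$

has mean one. Call $w$ *good* if $\mathcal W(w)>0$ and the following hold:

- (g1) $|A^\top\tau/N-\lambda\sqrt t\,w|\le2\epsilon\sqrt\alpha$;
- (g2) $\big||\tau|^2/N-V\big|\le N^{-1/3}$;
- (g3) for every $j$, the $j$-th smallest of the numbers $\lambda|y_i+\sqrt tz_i|$ is at least $22\alpha+j/N-\epsilon$;
- (g4) $A$ satisfies (G1), with a suitably enlarged numerical constant.

A good $w$ gives a completion of cost at most $2\epsilon$. Indeed, take $\ell_i$ to be the rank in (g3) divided by $N$ for $i\notin T$, and use (R2) on $T$.

Under the tilted law $\mathcal W(w)\,d\mathbb P$, the $z_i$ are independent with densities $f_i\mathsf n$, and $\Gamma/\epsilon$ is standard Gaussian. By (R1), (R2) and Chebyshev's inequality, (g1)–(g3) hold w.h.p. Under the same law we may write

$$
A=zw^\top+A'(I-ww^\top)-(1-\epsilon)\frac{\tau}{|\tau|}\Gamma'^\top,\qquad\Gamma'=(I-ww^\top)\frac{A'^\top\tau}{|\tau|},
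$$

with $A'$ standard Gaussian and independent of $z$. Thus $\|A_S\|\le|z_S|+\|A'_S\|+|\Gamma'|$. Since $\mathbb Ee^{z_i^2/4}\le3$, a union bound over $S$ shows that (g4) also holds w.h.p. Therefore the random measure

$$
\mathcal M(dw)=\mathcal W(w)\mathbf 1\{w\text{ good}\}\,\nu(dw)
$$

has a total mass $Z$ with $\mathbb EZ\to1$.

### B.2. Pairs

For a pair $w,w'$, let $Q=\tau\cdot\tau'/(|\tau||\tau'|)$ and $d=d(\sigma,\sigma')/N$. We claim that

$$
\mathbb E\iint e^{P(\rho^2+Q^2)/100}\,\mathcal M(dw)\,\mathcal M(dw')\le e^{o(N)}. \tag{B.2}
$$

Given $z$ and $z'$, the components of $\Gamma$ and $\Gamma'$ orthogonal to both $w$ and $w'$ form $P-2$ independent Gaussian pairs of correlation $Q$. Integrating them out, the product of the two Gaussian factors in the weights has conditional mean at most

$$
\epsilon^{-2}\big[1-(1-\epsilon^2)^2Q^2\big]^{-P/2}. \tag{B.3}
$$

We have $|\tau-\tau'|^2=4dN$, and $|\tau+\tau'|^2\ge4N/C_*$ by (R3). With (g2), this gives $1-Q^2\ge2d/C_*-o(1)$. The bracket in (B.3) is at least $\max(\epsilon^2,1-Q^2)$, and hence at least $c(d+\epsilon^2)$. Also, $\prod_i\mathbb E_\rho[f_i]\le e^{C_*P}$ for every $\rho$, by (R3). We distinguish three cases.

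*Close configurations: $d\le d_0$.* Subtract the two conditions (g1) and use (g4). This gives

$$
1-\rho^2\le|w-w'|^2\le C\Lambda(d+\epsilon^2),\qquad\Lambda=\alpha+d_0\log(e/d_0).
$$

For each value of $d$, the powers of $d+\epsilon^2$ in (B.1) and (B.3) cancel, up to a factor $1/\epsilon$. These pairs therefore contribute at most $e^{o(N)}(C\Lambda)^{P/2}$ to (B.2). We fix $d_0$ so that this is at most $e^{-P}$ for small $\alpha$.

*Distant configurations with large overlap: $d>d_0$ and $|\rho|>\rho_0$.* Now $1-Q^2\ge c_0:=d_0/C_*$. The contribution is at most $e^{o(N)}(C(1-\rho_0^2))^{P/2}$. We fix $\rho_0$ so that this too is at most $e^{-P}$. Both $d_0$ and $\rho_0$ depend only on $t$ and $C_*$.

*The remaining pairs: $d>d_0$ and $|\rho|\le\rho_0$.* Here (B.3) is at most $\epsilon^{-2}e^{P\mathcal L(Q)}$, where

$$
\mathcal L(Q)=-\tfrac12\log\max(1-Q^2,c_0).
$$

Tilt the law of $(z,z')$ by $\prod_if_i(z_i)f_i(z_i')$. By (R4), the normalizing constant is at most $e^{P\rho^2/100}$. Under the tilted law, $\tilde Q=\tau\cdot\tau'/(NV)$ is an average of $N$ independent bounded terms, and its mean is $\bar Q$. On (g2) we have $Q=\tilde Q+o(1)$.

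By (R4), $|\bar Q|\le|\rho|$ and $\mathcal L(\bar Q)\le-\frac12\log(1-\rho^2)-\rho^2/10$. Since $\mathcal L$ is a Lipschitz function of $Q^2$,

$$
\mathcal L(Q)+\frac{\rho^2+Q^2}{100}\le-\frac12\log(1-\rho^2)-\frac{6\rho^2}{100}+C(\tilde Q-\bar Q)^2+o(1).
$$

Hoeffding's inequality gives $\mathbb Ee^{CP(\tilde Q-\bar Q)^2}\le2$ for small $\alpha$. The expected integrand at overlap $\rho$ is thus at most

$$
e^{o(N)}(1-\rho^2)^{-P/2}e^{-P\rho^2/20}.
$$

Divide the range of $|\rho|$ into $N$ equal intervals and apply (B.1) to each. The total is $e^{o(N)}$, which proves (B.2).

### B.3. Uniformity through orthogonal replicas

Fix an integer $n$. By (B.2) and the Paley–Zygmund inequality, $\mathbb P(Z\ge1/2)\ge e^{-o(N)}$. By (B.2) and Markov's inequality, the pairs with $\max(|\rho|,|Q|)>1/n$ have $\mathcal M^{\otimes2}$-mass at most $1/(4n^2)$, except with exponentially small probability.

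When both events occur, sample $n$ points from $\mathcal M/Z$. With positive probability, every pair of them has $|\rho|,|Q|\le1/n$. So with probability at least $e^{-o(N)}$ there are $n$ completions of cost at most $2\epsilon$ with these pairwise bounds.

Let $Y(A)$ be the minimum of $(n^{-1}\sum_j\mathcal C_j^2)^{1/2}$ over all $n$-tuples of completions with pairwise $|\rho|,|Q|\le1/n$, where $Q$ is computed from $\tau^j=\sigma^j-a$. This set of tuples does not depend on $A$. The Gram matrices of the $w^j$ and of the $\tau^j/|\tau^j|$ have norm at most $2$, and $|\tau^j|^2\le4N$. For any matrix $E$, therefore,

$$
\frac1n\sum_j\Big(\frac{|E^\top\tau^j|^2}{N^2}+\frac{|Ew^j|^2}N\Big)\le\frac{10\|E\|_F^2}{nN}.
$$

Hence $Y$ is $\sqrt{10/(nN)}$-Lipschitz. Since $\mathbb P(Y\le2\epsilon)\ge e^{-o(N)}$, Gaussian concentration gives first $\mathbb EY\le2\epsilon+o(1)$, and then

$$
\mathbb P(Y>3\epsilon)\le e^{-nN\epsilon^2/21}
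$$

for large $N$.

Give triples the distance $(|y-y'|+|a-a'|)/\sqrt N+|\lambda-\lambda'|$. The regular triples contain an $\epsilon$-net of size at most $(C/\epsilon)^{2N+1}$. For $n$ large, a union bound shows that w.h.p. every point of this net has a completion of cost at most $3\epsilon$. When $\|A\|\le2\sqrt N$, the cost of a fixed completion is $C$-Lipschitz in the triple. So every regular triple has a completion of cost at most $C\epsilon$. Since $\epsilon$ was arbitrary, the lemma follows. ∎
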